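# The Existence of Incrementally $\ell_p$-Stable Closed-Loop Maps Can Depend on $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness theory of nonlinear system level synthesis starts from an exact or approximate closed-loop map with finite incremental $\ell_p$-gain, and it leaves the exponent $p$ to the designer. For linear time-invariant plants, this choice does not affect whether such a map exists. We will determine how much it can matter for globally Lipschitz, time-invariant state-space plants under arbitrary causal state feedback. A subset of $[1,\infty]$ is the set of feasible exponents of such a plant if and only if it is a countable union of closed sets. Moreover, up to an absolute constant factor, the optimal incremental gain can be any lower semicontinuous function of $p$ with values in $[1,\infty]$. The plants we construct have 17 states, 13 inputs and bounded derivatives of every positive order. For none of them does a finite-memory approximate closed-loop map satisfy the incremental small-gain condition. All gains are global: the lower bounds use disturbances of arbitrarily large amplitude. The plants are not affine in the input.

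## I. Introduction

In linear time-invariant control, the signal norm affects performance but not feasibility. If $(A,B)$ is stabilizable, one static gain gives finite $\ell_p$-gain for all $p$. If it is not, no controller gives finite $\ell_p$-gain for any $p$. Perron-type theorems give a similar independence of $p$ for the stability of linear time-varying systems with bounded coefficients [8]. For a fixed nonlinear system, finite incremental $\mathcal L_2$-gain implies incremental asymptotic stability under observability and reachability assumptions [9], and incremental input-to-state stability implies fading memory semi-globally [10]. Incremental synthesis methods based on sufficient conditions are available for $p=2$ [6] and for $p\in\{1,\infty\}$ [7].

Ho [1] extended the system level approach [2] to nonlinear discrete-time systems. He characterized the closed-loop maps (CLMs) of a plant by an operator equation. He also showed that approximate solutions give robustly stable loops, provided that they have finite incremental $\ell_p$-gain and their residual has incremental gain below one. Later work constructed finite-memory solutions for fully actuated polynomial plants [3]. Other work parametrized the $\ell_p$-stable [4], or the contracting and Lipschitz [5], closed loops of plants that are stable or already stabilized.

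This leaves a basic question: *for which $p$ does the operator equation of a given plant have a solution with finite incremental $\ell_p$-gain?* A single operator with long memory can certainly be bounded on one $\ell_p$ and unbounded on another. But a state-space plant has only one step of memory, its state is measured exactly, and the controller may restart at any time. One might therefore expect the answer "all or none". We are not aware of earlier work on this question. We will show the following for globally Lipschitz plants and global gains.

1. The sets of feasible exponents are exactly the $F_\sigma$ subsets of $[1,\infty]$. The optimal gain profiles are, up to an absolute factor, exactly the lower semicontinuous functions with values in $[1,\infty]$. For example, one smooth plant can be incrementally stabilized in $\ell_2$ and in no other $\ell_p$.
2. For the plants that realize these profiles, no closed loop with finite incremental gain forgets its initial state uniformly. Finite-memory approximation, the standard tool of linear system level synthesis, can therefore fail to meet the conditions of [1] even when exact solutions meet them for every $p$.

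The proofs borrow two classical ideas. Small, fast oscillations can prescribe increments while hardly changing values, as in Nash [12]. A Lipschitz function is nearly affine along a segment on which it nearly attains its largest slope, as in Bates et al. [11].

We will first fix notation and state the results, and then construct the plant.

## II. Preliminaries and Notation

Sequences indexed by $t=0,1,\dots$ are written in bold and are extended by zero to negative times. The norm $|\cdot|$ is Euclidean, also on product spaces, and $\|\cdot\|_p$ is the corresponding $\ell_p$-norm. We give $[1,\infty]$ the topology that makes $p\mapsto 1/p$ a homeomorphism onto $[0,1]$. An $F_\sigma$ set is a countable union of closed sets.

### A. Closed-Loop Maps

We will consider plants
$$x_t=f(x_{t-1},u_{t-1})+w_t,\qquad x_0=w_0, \tag{1}$$
with $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ globally Lipschitz. Let $\mathbf F(\mathbf x,\mathbf u)=(0,f(x_0,u_0),f(x_1,u_1),\dots)$. A CLM is the map $\mathbf w\mapsto(\mathbf x,\mathbf u)$ produced by some causal controller $u_t=K_t(x_t,\dots,x_0)$. No regularity is required of $K_t$. By [1, Theorem III.3], a causal operator $\mathbf\Psi=(\mathbf\Psi^x,\mathbf\Psi^u)$ is a CLM if and only if
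$$\mathbf\Psi^x=\mathbf F(\mathbf\Psi)+\mathbf I. \tag{2}$$

### B. Stability and Memory of Operators

Write $A_t(\mathbf w)$ for the value of $\mathbf A(\mathbf w)$ at time $t$. The first two notions below are those of [1, Definition IV.1].

**Definition II.1.** A causal operator $\mathbf A$

- is *$\ell_p$-stable* if it maps $\ell_p$ into $\ell_p$;
- is *$(\gamma,\beta)$-i.f.g. in $\ell_p$* (incrementally finite gain) if $\|\mathbf A(\mathbf w)-\mathbf A(\mathbf w')\|_p\le\gamma\|\mathbf w-\mathbf w'\|_p+\beta$ for all $\mathbf w,\mathbf w'\in\ell_p$;
- has *finite memory* if, for some $T$, each $A_t$ depends only on $w_{t-T},\dots,w_t$;
- *forgets* if there are $T$ and $\beta'$ such that $|A_t(\mathbf w)-A_t(\mathbf w')|\le\frac12|w_0-w_0'|+\beta'$ for all $t\ge T$ and all finitely supported $\mathbf w,\mathbf w'$ that differ only at time $0$.

By causality, an i.f.g. inequality also holds on every finite horizon for arbitrary inputs.

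## III. Feasible Exponents and Optimal Gains

**Definition III.1.** Let $\mathcal P(f)$ be the set of $p\in[1,\infty]$ for which (1) has a CLM that is $\ell_p$-stable and i.f.g. in $\ell_p$. Let $\gamma_f(p)$ be the infimum of all $\gamma$ for which some CLM with $\mathbf\Psi(\mathbf 0)=\mathbf 0$ is $(\gamma,0)$-i.f.g. in $\ell_p$, with $\inf\emptyset=\infty$.

Since $x_0=w_0$, we have $\gamma_f\ge1$. Compactness gives one more restriction.

**Proposition III.1.** The set $\mathcal P(f)$ is $F_\sigma$, and $\gamma_f$ is lower semicontinuous.

*Proof.* Let $\mathcal Z(\gamma,\beta)$ be the set of $p$ for which some CLM is $(\gamma,\beta)$-i.f.g. in $\ell_p$ and satisfies $\|\mathbf\Psi(\mathbf 0)\|_p\le\beta$. Suppose that $p_i\to p$, where $p_i\in\mathcal Z(\gamma,\beta)$ with CLMs $\mathbf\Psi^i$. Then $|\Psi^i_t(\mathbf w)|\le\gamma\sum_{l\le t}|w_l|+2\beta$, so Tychonoff's theorem gives a pointwise cluster point $\mathbf\Psi$. It is causal, and it solves (2) because $f$ is continuous.

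On a finite horizon, the $\ell_p$-norm is jointly continuous in $p$ and the sequence. Both inequalities therefore pass to $\mathbf\Psi$, and $\mathcal Z(\gamma,\beta)$ is closed. Finally, $\mathcal P(f)=\bigcup_{i\in\mathbb N}\mathcal Z(i,i)$ and $\{\gamma_f\le\gamma\}=\bigcap_{\gamma'>\gamma}\mathcal Z(\gamma',0)$. ∎

Our main result says that, up to a constant factor, there are no further restrictions.

**Theorem III.2.** There is an absolute constant $C_0$ with the following property. For every lower semicontinuous $g:[1,\infty]\to[1,\infty]$ there is a smooth, $C_0$-Lipschitz map $f:\mathbb R^{17}\times\mathbb R^{13}\to\mathbb R^{17}$, with $f(0,0)=0$ and bounded derivatives of every positive order, such that for every $p\in[1,\infty]$:

(i) If $g(p)<\infty$, some time-invariant CLM with $\mathbf\Psi(\mathbf 0)=\mathbf 0$ is $(C_0\,g(p),0)$-i.f.g. in $\ell_p$.

(ii) Every CLM that is $(\gamma,\beta)$-i.f.g. in $\ell_p$, for any $\beta$, has $\gamma\ge g(p)$.

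(iii) If a CLM $\mathbf\Psi$ is i.f.g. in $\ell_p$, then $\mathbf\Psi^x$ does not forget.

In particular, $g\le\gamma_f\le C_0\,g$ and $\mathcal P(f)=\{g<\infty\}$.

*Proof.* The plant is constructed in Section V. See Appendix A for (i) and Appendix B for (ii) and (iii). ∎

**Corollary III.1.** A set $\mathcal S\subset[1,\infty]$ equals $\mathcal P(f)$ for some globally Lipschitz $f$ if and only if it is $F_\sigma$.

*Proof.* Necessity is Proposition III.1. Conversely, write $\mathcal S$ as an increasing union of closed sets $\mathcal Z_i$, and apply Theorem III.2 to $g(p)=1+\#\{i:p\notin\mathcal Z_i\}$. ∎

Thus $\mathcal P(f)$ can be $\{2\}$, the complement of $\{2\}$, the pair $\{1,\infty\}$, or the set of rational exponents.

**Remark III.2.** No controller gives a plant of Theorem III.2 a contraction estimate
$$|\Psi_t(\mathbf w)-\Psi_t(\mathbf w')|\le C\sum_{l\le t}\lambda^{t-l}|w_l-w_l'|,\qquad 0<\lambda<1, \tag{3}$$
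because such a CLM would be i.f.g. and would forget. For $\mathcal S=\{2\}$, the incremental $\mathcal H_\infty$ problem is therefore feasible, while the design of a closed loop satisfying (3) is not.

## IV. Consequences for Approximate Closed-Loop Maps

Call a causal $\mathbf\Psi$ *admissible in $\ell_p$* if $\mathbf\Psi^x-\mathbf I$ is strictly causal, $\mathbf\Psi$ is i.f.g. in $\ell_p$, and the residual
$$\mathbf\Delta=\mathbf F(\mathbf\Psi)+\mathbf I-\mathbf\Psi^x$$
is $(\gamma,\beta)$-i.f.g. in $\ell_p$ with $\gamma<1$. For the plant (1), these are the hypotheses of the robust stability theorem [1, Theorem IV.2]. The next lemma is a standard small-gain argument.

**Lemma IV.1.** If $\mathbf\Psi$ is admissible in $\ell_p$, then $\mathbf\Phi=\mathbf\Psi(\mathbf I-\mathbf\Delta)^{-1}$ is a CLM that is i.f.g. in $\ell_p$. If $\mathbf\Psi$ also has finite memory, there are $C$, $\beta'$ and $\lambda\in(0,1)$ such that
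$$|\Phi_t(\mathbf w)-\Phi_t(\mathbf w')|\le C\lambda^{t-l}|w_l-w_l'|+\beta'$$
whenever $\mathbf w,\mathbf w'$ differ only at a time $l\le t$. If $\mathbf\Psi$ and $\mathbf\Delta$ have zero bias, one can take $\beta'=0$.

*Proof.* Since $\mathbf\Delta$ is strictly causal, $\mathbf I-\mathbf\Delta$ has a causal inverse [1, Proposition III.1]. The identity $\mathbf I-\mathbf\Delta=\mathbf\Psi^x-\mathbf F(\mathbf\Psi)$ shows that $\mathbf\Phi$ solves (2).

Let $\hat{\mathbf w}=\mathbf\Delta(\hat{\mathbf w})+\mathbf w$, and define $\hat{\mathbf w}'$ likewise. Let $e_t$ be the $\ell_p$-norm of $\hat{\mathbf w}-\hat{\mathbf w}'$ on $[t,\infty)$. The gain bound on finite horizons gives $e_0\le(\|\mathbf w-\mathbf w'\|_p+\beta)/(1-\gamma)$, so $\mathbf\Phi$ is i.f.g.

If $\mathbf\Psi$ has memory $T$, then $\mathbf\Delta$ has memory $T+1$. Setting both inputs of $\mathbf\Delta$ to zero before time $t-T-1$ gives $e_t\le\gamma e_{t-T-1}+\beta$ for $t>l$. In the same way, $|\Phi_t(\mathbf w)-\Phi_t(\mathbf w')|\le\gamma_\Psi e_{t-T}+\beta_\Psi$, where $(\gamma_\Psi,\beta_\Psi)$ are the constants of $\mathbf\Psi$. Iterating the first inequality proves the claim. ∎

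With zero biases, changing one $w_l$ at a time gives (3). A finite-memory design of this kind that works for one $p$ therefore gives finite incremental gain for all $p$. However, such a design need not exist.

**Corollary IV.1.** For a plant of Theorem III.2, an operator admissible in $\ell_p$ exists if and only if $g(p)<\infty$. No finite-memory operator is admissible in any $\ell_p$, even when $g\equiv1$.

*Proof.* The CLM in (i) has zero residual. The other claims follow from Lemma IV.1 with (ii) and (iii). ∎

## V. Construction of the Plant

### A. Tasks

A *task* is a triple $(N,a_-,a_+)$ with an integer $N\ge2$ and rationals $a_\pm\ge0$. It offers the controller two options. The controller can repeat one input $N$ times with factor $a_-$, or it can output the sum of $N$ inputs once with factor $a_+$. The cheaper option has $\ell_p$-gain
$$J(p)=\min\{a_-N^{1/p},\;a_+N^{1-1/p}\}.$$
Let $\mathcal T$ be the countable set of tasks with $J\le g$ on $[1,\infty]$. It contains $(N,0,0)$ for every $N\ge 2$.

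**Lemma V.1.** $g=\sup_{\mathcal T}J$.

*Proof.* Fix $p_0$ and $0<K<g(p_0)$. Choose $\delta>0$ such that $g(p)>K$ whenever $|1/p-1/p_0|<\delta$, and then $N\ge2$ with $KN^{-\delta}\le1$. The coefficients $a_-=KN^{-1/p_0}$ and $a_+=KN^{1/p_0-1}$ give $J(p)=KN^{-|1/p-1/p_0|}\le g(p)$ and $J(p_0)=K$. Approximate them from below by rationals. ∎

### B. Plant Equations

The state and input are
$$x=(\theta,d,y,s,r),\qquad u=(c,\hat z),\qquad c=(\mu^f,\mu^y,\mu^d,v,\omega)\in\mathbb R^5,$$
where $\theta,d,y\in\mathbb R$, $s,r\in\mathbb R\times\mathbb C^3\cong\mathbb R^7$ and $\hat z\in\mathbb R^8$. We call $z=(\theta,d,y,c)\in\mathbb R^8$ the *record* and $\hat z$ the *report*. With $\rho(r)=\sqrt{1+|r|^2}-1$, the plant is
$$
\begin{aligned}
\theta_t&=w^\theta_t,\qquad d_t=w^d_t,\\
s_t&=E(z_{t-1})+w^s_t,\\
r_t&=s_{t-1}-\hat E(\hat z_{t-1},z_{t-1})+w^r_t,\\
y_t&=1000\,\rho(r_{t-1})+w^y_t.
\end{aligned}\tag{4}
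$$

The maps $E$ and $\hat E$ are defined below, with the following purpose. The disturbance $\theta$ selects a task and counts through its stages. At each stage, $E$ produces small spikes whose direction encodes the data in the record. To cancel them one step later, the controller must report those data. The map $\hat E$ accepts the report only if the new input $c$ carries out the next stage of the task, which includes producing the next spikes. Spikes that are not cancelled return to $y$ amplified, and there they can start the same process at a smaller scale.

### C. Modules

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and $0$ outside $(-\frac12,\frac12)$. Let $L\ge4$ be its Lipschitz constant. For vector arguments, $\psi(\cdot)$ means $\psi(|\cdot|)$. Fix also a smooth $1$-Lipschitz function $\mathrm{sat}:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and has compactly supported derivative. Put $\mathrm{sat}_h(y)=h\,\mathrm{sat}(y/h)$.

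A *type* is a task in $\mathcal T$ together with an integer $q\ge10LN(1+a_-+a_+)$. Assign a type to each *module* $k=1,2,\dots$ so that every type occurs infinitely often. We will suppress the index $k$ when it is fixed. For $0\le j\le N$, define
$$h_j=q^{4j+1},\qquad\tau_j=q^2h_j,\qquad H=h_N,\qquad R=2^kq^4H,\qquad\vartheta_j=10N(j+1)R,$$
$$\kappa_j(\theta)=\psi\Big(\frac{\theta-\vartheta_j}{R}\Big),\qquad S_j(y)=h_j\sum_{l\in\mathbb Z}\psi\Big(\frac{y}{h_j}-lq\Big).$$
Thus $S_j$ is an $L$-Lipschitz train of spikes with height $h_j$ and period $qh_j$.

At stage $j$, the plant reads four numbers from a record:
$$
(X_j,Y_j,Z_j,V_j)(z)=
\begin{cases}
\big(0,\ \mathrm{sat}_H(y),\ \mathrm{sat}_H(d),\ S_0(y)\big),& j=0,\\
\big(\mu^f,\ q\mu^y,\ q\mu^d+\mathrm{sat}_H(d),\ \mathrm{sat}_{h_j}(v)\big),&1\le j<N.
\end{cases}
$$
For $\varphi\in\mathbb R^3$, let $\Lambda(\varphi)=(1,e^{\mathrm i\varphi^{(1)}},e^{\mathrm i\varphi^{(2)}},e^{\mathrm i\varphi^{(3)}})$. For $0\le j<N$, set
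$$\varphi_j=\frac{(X_j,\ Y_j/q,\ Z_j/q)}{\tau_j},\qquad E_j(z)=\kappa_j(\theta)\,V_j(z)\,\Lambda(\varphi_j(z)).$$

For a sign $\varepsilon=\pm1$, the input demanded at stage $1\le j\le N$ is
$$c_j^\varepsilon(Y,Z)=\big(\varepsilon\tau_j,\ Y/q,\ Z/q,\ S_j(Y),\ \Omega_j^\varepsilon(Y,Z)\big).$$
Here $\Omega_j^-=a_-Y$ for all $j$, while $\Omega_N^+=a_+Z$ and $\Omega_j^+=0$ for $j<N$. The following functions detect a violation of the demand and a reported choice of sign:
$$P_j^\varepsilon(\hat z,z)=1-\psi\Big(\frac{c-c_{j+1}^\varepsilon(Y_j(\hat z),Z_j(\hat z))}{\tau_j}\Big),\qquad A_j^\varepsilon(\hat z)=\psi\big(e^{\mathrm iX_j(\hat z)/\tau_j}-e^{\mathrm i\varepsilon}\big).$$
With $\theta$ and $c$ taken from $z$, put
$$\chi_0=1-\kappa_1(\theta)P_0^+P_0^-,\qquad\chi_j=1-\kappa_{j+1}(\theta)\big(A_j^+P_j^++A_j^-P_j^-\big)\quad(1\le j<N),$$
$$\hat E_j(\hat z,z)=\chi_j(\hat z,z)\,E_j(\hat z).$$
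Since $|e^{\mathrm i}-e^{-\mathrm i}|>1$, we have $A_j^+A_j^-=0$ and $0\le\chi_j\le1$.

### D. Assembling the Modules

Choose scales with $b_1\ge1$ and $b_{k+1}\ge25N_k^2R_kb_k$, and define
$$E(z)=\sum_k\sum_{j<N_k}b_kE_{k,j}(z/b_k),\qquad\hat E(\hat z,z)=\sum_k\sum_{j<N_k}b_k\hat E_{k,j}(\hat z/b_k,z/b_k).\tag{5}$$
Each $E_{k,j}$ and $\hat E_{k,j}$ has bounded derivatives of every order, and the scaling multiplies derivatives of order $i$ by $b_k^{1-i}$. We take $b_k$ so large that the terms of module $k$ have derivatives of orders $2,\dots,k$ bounded by $1$.

For $0\le j\le N_k$, define the *zone*
$$I_{k,j}=b_k\,[\vartheta_{k,j}-3N_kR_k,\ \vartheta_{k,j}+3N_kR_k]\subset[7N_kR_kb_k,\ b_{k+1}].$$
The zones are disjoint and locally finite. Moreover,
$$\text{a zone of a module }k'\ge k\text{ has distance at least }R_kb_k\text{ from every other zone.}\tag{6}$$
Term $(k,j)$ of $E$ vanishes unless $\theta\in I_{k,j}$. Term $(k,j)$ of $\hat E$ vanishes unless the first coordinate $\hat\theta$ of $\hat z$ lies in $I_{k,j}$.

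**Lemma V.2.** The plant (4) has the regularity stated in Theorem III.2.

*Proof.* The function $V_j$ is $L$-Lipschitz and bounded by $2h_j$. The phase $\varphi_j$ is $2/\tau_j$-Lipschitz, and $\kappa_j$ is $L/R$-Lipschitz. The map $\hat z\mapsto c_{j+1}^\varepsilon(Y_j(\hat z),Z_j(\hat z))$ is $4q^2$-Lipschitz. Since $\tau_j=q^2h_j$, every factor of $E_j$ and $\hat E_j$ other than $V_j$ is bounded by $2$ and is $C/h_j$-Lipschitz, with $C$ absolute.

The terms of (5) therefore share an absolute Lipschitz bound. Within each sum their supports are disjoint and locally finite, so $E$ and $\hat E$ are smooth and obey the same bound. Higher derivatives are bounded by the choice of $b_k$. No zone contains $0$, so $f(0,0)=0$. ∎

**Remark V.1.** The dependence on $p$ is purely incremental. Since $|E(z)|\le|\theta|$, the input $\mathbf u=\mathbf 0$ already gives $\|\mathbf x\|_p\le C\|\mathbf w\|_p$ for all $p$.

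## VI. Future Work and Outlook

The construction uses two features that we have not been able to remove. First, it uses disturbances of unbounded amplitude. Under a fixed amplitude bound only finitely many modules are reached, and the controller of Appendix A then has finite memory. Second, the input enters nonlinearly. We do not know whether $\mathcal P(f)$ is always empty or all of $[1,\infty]$ for Lipschitz plants $f(x,u)=f_0(x)+Bu$, if one also requires zero bias. We have made no attempt to minimize the dimensions or the constant $C_0$.

## VII. Conclusion

For globally Lipschitz state-space plants, the exponent in the global incremental theory of [1] can decide feasibility. The feasible exponents form an $F_\sigma$ set, and every such set occurs for a smooth plant of fixed dimension. For these plants, finite-memory approximations never meet the incremental small-gain condition, even at exponents where exact solutions do.

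## Appendix A: Proof of Theorem III.2(i)

### A. Making the Spikes Disjoint

Producing all of $S_1,\dots,S_N$ exactly could cost a gain that grows with $N$. The tolerance in $P_j^\varepsilon$ lets the controller avoid this.

**Lemma A.1.** In each module there are functions $\tilde S_j:\mathbb R\to[0,h_j]$, $1\le j\le N$, with
$$|\tilde S_j-S_j|\le\tau_{j-1}/4,\qquad\sum_{j=1}^N|\tilde S_j(y)-\tilde S_j(y')|\le2L|y-y'|.$$

*Proof.* Let $B_l=qh_l\mathbb Z+[-h_l,h_l]$ and $U_j=\mathbb R\setminus\bigcup_{1\le l<j}B_l$. The set $U_j$ has period $qh_{j-1}$ and density $\varrho_j\ge1-2N/q\ge\frac12$. The function
$$\Pi_j(y)=\varrho_j^{-1}\int_0^y\mathbb 1_{U_j}$$
is nondecreasing, is $2$-Lipschitz, and fixes the multiples of $qh_{j-1}$. Hence $|\Pi_j(y)-y|\le qh_{j-1}$.

Put $\tilde S_j=S_j\circ\Pi_j$. Then $|\tilde S_j-S_j|\le Lqh_{j-1}\le\tau_{j-1}/4$. Since $qh_{j-1}\le h_j/2$, the function $\tilde S_j$ vanishes off $B_j$. Thus $|\tilde S_j'|\le2L\,\mathbb 1_{B_j\cap U_j}$ almost everywhere, and the sets $B_j\cap U_j$ are disjoint. ∎

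### B. The Controller

Fix $p$ with $g(p)<\infty$. In each module, choose a sign $\varepsilon$ that attains the minimum in $J(p)$. Let $\mathrm{clip}$ be the projection onto $[0,1]$. With all signals divided by $b_k$, define for $1\le j\le N$
$$D_{t,j}=\max_{0\le l\le j}\frac{|\theta_{t-j+l}-\vartheta_l|}{R},\qquad\bar y_{t,j}=\mathrm{sat}_H(y_{t-j}),\qquad\bar d_{t,j}=\sum_{l=1}^j\mathrm{sat}_H(d_{t-l}),$$
$$\alpha_{t,j}=\mathrm{clip}(2j-D_{t,j}),\qquad\bar\alpha_{t,j}=\mathrm{clip}(2j+1-D_{t,j}).$$
Omitting the indices $(t,j)$ on the right, put
$$c^k_{t,j}=\big(\alpha\varepsilon\tau_j,\ \ \bar\alpha\bar y/q,\ \ \bar\alpha\bar d/q,\ \ \bar\alpha\tilde S_j(\bar y),\ \ \bar\alpha\,\Omega_j^\varepsilon(\bar y,\bar d)\big).$$
In the original units, the controller is
$$c_t=\sum_kb_k\sum_{j=1}^{N_k}c^k_{t,j},\qquad\hat z_t=z_{t-1}.\tag{7}$$
Term $(k,j)$ vanishes unless $\theta_{t-j+l}\in I_{k,l}$ for all $0\le l\le j$. At most one term is therefore nonzero at any time. The controller is causal and time-invariant.

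**Lemma A.2.** Under (7), $\hat E(\hat z_t,z_t)=E(z_{t-1})$ for all $t$.

*Proof.* Work in the units of one module. It suffices to show that $\chi_j(z_{t-1},z_t)=1$ whenever $\kappa_j(\theta_{t-1})\ne0$ and $\kappa_{j+1}(\theta_t)\ne0$.

If $j=0$, then $D_{t,1}<\frac12$.

If $j\ge1$, then $X_j(z_{t-1})/\tau_j=\varepsilon\alpha_{t-1,j}$. Points on the unit circle at an angle in $[1,2]$ are more than $\frac12$ apart, so $A_j^{-\varepsilon}=0$. If $\alpha_{t-1,j}=0$, then $A_j^\varepsilon=0$ as well, and $\chi_j=1$. Otherwise $D_{t-1,j}<2j$, which gives $\bar\alpha_{t-1,j}=1$ and $D_{t,j+1}<2j$.

In both remaining cases,
$$\alpha_{t,j+1}=\bar\alpha_{t,j+1}=1,\qquad Y_j(z_{t-1})=\bar y_{t,j+1},\qquad Z_j(z_{t-1})=\bar d_{t,j+1}.$$
Hence $c_t$ differs from the demanded input only through $\tilde S_{j+1}-S_{j+1}$. Lemma A.1 gives $P_j^\varepsilon=0$, and so $\chi_j=1$. ∎

### C. The Gain Bound

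**Lemma A.3.** The map $(\boldsymbol\theta,\mathbf d,\mathbf y)\mapsto\mathbf c$ defined by (7) is $(g(p)+2L+3)$-Lipschitz in $\ell_p$.

*Proof.* First vary $\boldsymbol\theta$ alone. Only the weights $\alpha,\bar\alpha$ change, and the vectors they multiply have total length at most $\tau_N+qH\le2\tau_N$. Each weight changes by at most $R^{-1}$ times the largest change of $\theta$ in a window of $N+1$ times. Module $k$ therefore contributes gain at most $2\tau_NN(N+1)/R\le2^{-k}$. The sum over all modules is at most $1$.

Now fix $\boldsymbol\theta$. A *run* is a maximal time interval $[t_0,t_0+j]$ such that, for some $k$, we have $\theta_{t_0+l}\in I_{k,l}$ for all $0\le l\le j$. Runs are disjoint, because the zone containing $\theta_t$ determines both $k$ and $t_0$. Outside the runs, $\mathbf c$ vanishes. On a run, it depends only on $y_{t_0}$ and on the values of $\mathbf d$ in that run.

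The five components of this block have $\ell_p$-gains at most $0$, $N^{1/p}/q$, $N/q$, $2L$ and $J(p)$. The fourth bound follows from Lemma A.1 and $\|\cdot\|_p\le\|\cdot\|_1$. The five bounds sum to at most $2+2L+g(p)$. Since the runs are disjoint, the same bound holds for the whole map. ∎

By Lemma A.2, the closed loop satisfies
$$r_t=w^s_{t-1}+w^r_t,\qquad y_t=1000\,\rho(r_{t-1})+w^y_t.$$
Thus $\mathbf w\mapsto(\boldsymbol\theta,\mathbf d,\mathbf y,\mathbf r)$ has an absolute Lipschitz bound in $\ell_p$. Lemma A.3 then bounds the incremental gain to $\mathbf c$, and hence to $\mathbf z$ and $\hat{\mathbf z}$. Lemma V.2 bounds the incremental gain to $\mathbf s$. Since $g\ge1$, the total is at most an absolute multiple of $g(p)$. All signals vanish when $\mathbf w=\mathbf 0$. This proves (i). ∎

## Appendix B: Proof of Theorem III.2(ii) and (iii)

Let $\mathbf\Psi$ be any CLM of (4) that is $(\gamma,\beta)$-i.f.g. in $\ell_p$. All disturbances in this appendix are finitely supported. We write $\delta$ for the difference of a quantity between two closed-loop trajectories.

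### A. A Nearly Extremal Family of Disturbances

Let $\mathbf e$ be the unit impulse in the $y$-coordinate at time $0$. For $\lambda\ge0$, define
$$W(\lambda)=\sup_{t,\mathbf w}|y_t(\mathbf w+\lambda\mathbf e)-y_t(\mathbf w)|.$$
This function is subadditive, and $\lambda\le W(\lambda)\le\gamma\lambda+\beta$. By Fekete's lemma for locally bounded subadditive functions, the limit
$$G=\lim_{\lambda\to\infty}W(\lambda)/\lambda\in[1,\gamma]$$
exists. For two disturbances that differ by $\lambda\mathbf e$, and for every $t$,
$$|\delta r_t|\le W(\lambda)/1000+1.\tag{8}$$
To see this, shift $w^r_t$ in both disturbances so that $r_t=0$ on one trajectory. This leaves $\delta r_t$ unchanged and gives $|\delta y_{t+1}|=1000\rho(\delta r_t)\ge1000(|\delta r_t|-1)$.

**Lemma B.1.** Fix a type, and let $Q=[0,H]^2$. For every sufficiently large $k$ of this type, there are a time $t_0$ and disturbances $\mathbf w(\xi,\eta)$, $(\xi,\eta)\in Q$, with the following properties when all signals are divided by $b_k$:

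(a) $\theta_{t_0+j}=\vartheta_j$ for $0\le j\le N$, $d_{t_0+j}=\eta$ for $0\le j<N$, and $|y_{t_0}-\xi|\le1$.

(b) For any two points of $Q$, $\|\delta(\mathbf x,\mathbf u)\|_p\le\gamma|\delta\xi|+\gamma N^{1/p}|\delta\eta|+1$.

(c) If $\delta\eta=0$, the two disturbances differ only at time $0$, with $|\delta w_0|\le|\delta\xi|$. In that case $|\delta r_t|\le|\delta\xi|/1000+1$ for all $t$.

*Proof.* We work in the original units. Put $\lambda_k=b_kH/G$ and $\epsilon_k=\sup_{0\le\lambda\le\lambda_k}|W(\lambda)-G\lambda|$. Along the modules of the fixed type, $\epsilon_k/b_k\to0$. Choose $t_0$, $\bar{\mathbf w}$ and $\mathbf e'\in\{\mathbf e,-\mathbf e\}$ with
$$y_{t_0}(\bar{\mathbf w}+\lambda_k\mathbf e')-y_{t_0}(\bar{\mathbf w})\ge G\lambda_k-\epsilon_k-1.$$
After shifting $\bar w^y_{t_0}$, we may assume that $y_{t_0}(\bar{\mathbf w})=0$. Bounding the increments over $[0,\lambda]$ and $[\lambda,\lambda_k]$ by $W$ gives
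$$G\lambda-2\epsilon_k-1\le y_{t_0}(\bar{\mathbf w}+\lambda\mathbf e')\le G\lambda+\epsilon_k,\qquad0\le\lambda\le\lambda_k.$$

Let $\mathbf w(\xi,\eta)$ be $\bar{\mathbf w}+(b_k\xi/G)\mathbf e'$, with the $\theta$- and $d$-coordinates overwritten as (a) requires. These changes occur at times $t\ge t_0$ and do not affect $y_{t_0}$. Now divide by $b_k$ and take $k$ large. Then (a) follows from the last display, (b) follows from the i.f.g. inequality and $G\ge1$, and (c) follows from $G\ge1$ and (8). ∎

### B. Every Controller with Finite Gain Performs the Task

From now on, fix a task in $\mathcal T$. Constants in $O(\cdot)$ depend only on this task and on $\gamma$. In particular, they do not depend on $q$ or $k$. We take $q$ large and then $k$ large. Signals are divided by $b_k$ and regarded as functions on $Q$ through Lemma B.1.

**Lemma B.2.** There are a sign $\varepsilon$ and constants $\xi_j,\eta_j$ such that, for $1\le j\le N$ and everywhere on $Q$, the difference
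$$c_{t_0+j}-c_j^\varepsilon(\xi+\xi_j,\ j\eta+\eta_j)\tag{9}$$
is $O(\tau_{j-1})$ in its first three components and $O(q\tau_{j-1})$ in its last two.

*Proof.* Let $0\le j<N$, and write $t=t_0+j$, $h=h_j$ and $\tau=\tau_j$. We will deduce (9) at index $j+1$ from the estimates
$$
\begin{aligned}
Y_j(z_t)&=\xi+\xi_j+O(h/q),&Z_j(z_t)&=(j+1)\eta+\eta_j+O(h/q),\\
V_j(z_t)&=S_j(\xi+\xi_j)+O(h/q),\quad&X_j(z_t)&=\varepsilon\tau+O(h/q)\quad(\text{if }j\ge1).
\end{aligned}\tag{10}
$$
For $j=0$, they follow from (a) with $\xi_0=\eta_0=0$, since $h_0/q=1$. For $j\ge1$, they follow from (a) and from (9) at index $j$, since $q\tau_{j-1}=h_j/q$. The deduction therefore proves the lemma by induction.

*Step 1: the spikes must be cancelled.* Call $\zeta=(\xi,\eta)\in Q$ a *test point* if $\xi+\xi_j\in qh\mathbb Z$ and $\zeta'=(\xi+h,\eta)\in Q$. Every point of $Q$ is within $2qh$ of a test point.

Let $\varphi=\varphi_j(z_t)$, and abbreviate $\hat E(\hat z_{t+1},z_{t+1})$ by $\hat E$. By (10), $E(z_t)$ equals $h\Lambda(\varphi(\zeta))+O(h/q)$ at $\zeta$ and is $O(h/q)$ at $\zeta'$. By (4),
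$$r_{t+2}=E(z_t)-\hat E+w^s_{t+1}+w^r_{t+2}.$$
For large $q$, property (c) therefore gives
$$|\hat E(\zeta)-\hat E(\zeta')-h\Lambda(\varphi(\zeta))|\le h/500\tag{11}$$
at every test point. In particular, the first coordinate of $\hat E$ has modulus at least $h/3$ at $\zeta$ or at $\zeta'$.

*Step 2: a single term of $\hat E$ does the cancelling.* In the present units, term $(k',j')$ of $\hat E$ has the form $\nu\Lambda(\hat\varphi)$. Here $\nu$ is real with $|\nu|\le2h'$, and $\hat\varphi$ is a $2/\tau'$-Lipschitz function of $\hat z_{t+1}$, where
$$h'=h_{k',j'}b_{k'}/b_k,\qquad\tau'=\tau_{k',j'}b_{k'}/b_k\ge h'.$$
Order the pairs lexicographically. By the choice of scales, $h'\le h/q$ if $(k',j')<(k,j)$, and $\tau'\ge q^4\tau$ if $(k',j')>(k,j)$.

By Step 1, some term with $(k',j')\ge(k,j)$ is nonzero at some point of $Q$. By (b), $\hat\theta_{t+1}$ varies over $Q$ by $O(H)$, which is less than $R$ for large $q$. By (6), all other terms then vanish throughout $Q$. From now on, $\nu,\hat\varphi,h',\tau'$ refer to this one term. Note that $\tau'\ge\tau$.

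*Step 3: the phases agree.* Fix a test point $\zeta$ and $l\in\{1,2,3\}$. On $\mathbb R\times\mathbb C^3$, consider the real linear functional
$$\Gamma(s)=s^{(0)}-\mathrm{Re}\big(e^{-\mathrm i\hat\varphi^{(l)}(\zeta)}s^{(l)}\big),$$
which has norm $\sqrt2$. It vanishes on $\hat E(\zeta)$. By (b), the change of $\hat\varphi$ from $\zeta$ to $\zeta'$ is $\delta\hat\varphi=O(h/\tau')$. Hence
$$|\Gamma(\hat E(\zeta'))|=|\nu(\zeta')|\,(1-\cos\delta\hat\varphi^{(l)})=O(h'h^2/\tau'^2)=O(h/q^2).$$
Applying $\Gamma$ to the vector in (11) gives
$$1-\cos\big(\varphi^{(l)}(\zeta)-\hat\varphi^{(l)}(\zeta)\big)\le\sqrt2/500+O(q^{-2})\le0.003.$$
So $\hat\varphi^{(l)}-\varphi^{(l)}$ is within $0.08$ of $2\pi\mathbb Z$ at every test point.

By (b), both phases change by $O(qh/\tau)=O(1/q)$ between points at distance at most $2qh$. Their difference is therefore within $0.1$ of $2\pi\mathbb Z$ on all of $Q$. The nearest multiple of $2\pi$ is the same at any two such neighboring points, so it is constant on $Q$. Thus there are integers $n_1,n_2,n_3$ with
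$$|\hat\varphi^{(l)}-\varphi^{(l)}-2\pi n_l|\le0.1\quad\text{on }Q.\tag{12}$$

*Step 4: the report names the correct stage.* Note that $q\tau\le H$. Between $(0,0)$ and $(q\tau,0)$, the phase $\varphi^{(2)}$ changes by $1+O(1/q)$, by (10). If $(k',j')>(k,j)$, then (b) shows that $\hat\varphi^{(2)}$ changes by only $O(q\tau/\tau')=O(q^{-3})$. This contradicts (12), so $(k',j')=(k,j)$.

Put $\xi_{j+1}=\xi_j+2\pi q\tau n_2$ and $\eta_{j+1}=\eta_j+2\pi q\tau n_3$. By (10) and (12),
$$Y_j(\hat z_{t+1})=\xi+\xi_{j+1}+O(q\tau),\qquad Z_j(\hat z_{t+1})=(j+1)\eta+\eta_{j+1}+O(q\tau).\tag{13}$$
If $j\ge1$, the same two estimates give $A_j^\varepsilon(\hat z_{t+1})=1$ on $Q$.

*Step 5: the demand is met.* Call a point of $Q$ *good* if $\chi_j(\hat z_{t+1},z_{t+1})\ne0$ there. By Step 1, every point of $Q$ is within $3qh$ of a good point. Since $\kappa_{j+1}(\theta_{t+1})=1$, at a good point we have
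$$\big|c_{t+1}-c_{j+1}^\varepsilon\big(Y_j(\hat z_{t+1}),Z_j(\hat z_{t+1})\big)\big|<\tau/2.\tag{14}$$
For $j\ge1$, this holds with the sign already fixed, because $A_j^\varepsilon=1$.

For $j=0$, it holds with a sign that could depend on the good point. By (b), however, $\mu^f_{t+1}$ is then everywhere within $O(\tau)$ of $\pm q^4\tau$, and it changes by $O(1)$ over unit distances. The sign is therefore constant on $Q$, and this defines $\varepsilon$.

Combining (13) and (14) gives (9) at index $j+1$ at all good points. Here we use that the first three components of $c_{j+1}^\varepsilon$ are $1/q$-Lipschitz and the last two are $O(1)$-Lipschitz. Finally, both terms of (9) change by $O(qh)$, and hence by $O(\tau)$, over distance $3qh$. The estimate thus extends to all of $Q$. ∎

### C. Proof of (ii)

All errors in Lemma B.2 are $O(H/q)$.

If $\varepsilon=-1$, compare the points $(0,0)$ and $(H,0)$. Each of $\omega_{t_0+1},\dots,\omega_{t_0+N}$ changes by $a_-H+O(H/q)$. By (b),
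$$a_-N^{1/p}H\le\gamma H+O(H/q).$$

If $\varepsilon=+1$, compare $(0,0)$ and $(0,H)$. Then $\omega_{t_0+N}$ changes by $a_+NH+O(H/q)$. By (b),
$$a_+NH\le\gamma N^{1/p}H+O(H/q).$$

In either case, $J(p)\le\gamma+O(1/q)$. Letting $q\to\infty$ gives $J(p)\le\gamma$ for every task in $\mathcal T$. Lemma V.1 now gives $g(p)\le\gamma$. ∎

### D. Proof of (iii)

Suppose that $\mathbf\Psi^x$ forgets, with constants $T$ and $\beta'$. Take the task $(N,0,0)$ with $N\ge\max\{T,2\}$, and a test point $\zeta$ for stage $j=N-1$. Put $h=h_{N-1}$.

By (10), the first coordinate of $s_{t_0+N}$ differs between $\zeta$ and $\zeta'$ by $h+O(h/q)$, which is at least $3h/4$ for large $q$. By (c), the two disturbances differ only at time $0$, and by at most $h$. In the original units, forgetting would give
$$\tfrac34b_kh\le\tfrac12b_kh+\beta'.$$
This fails for large $k$. ∎
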